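\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\calL}{\mathcal{L}}

\title{Steering Linear Optimizers to Restricted Shortest Paths\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the restricted shortest path problem, every edge has a cost and a delay, and the goal is a cheapest path that meets a deadline. The classical approximation schemes take time of order $mn$ on a graph with $n$ vertices and $m$ edges. The known faster schemes are randomized and may miss the deadline, and on sparse directed graphs they are still far from linear time. We give a deterministic $(1+\eps)$-approximation for directed graphs with integer delays that meets the deadline exactly and runs in time $\tO(m/\eps^3)$, where $\tO$ hides factors polylogarithmic in $m$, $1/\eps$ and the largest input number. More generally, for one delay and any constant number $K$ of costs, we compute approximate Pareto sets for all destinations, exact in the delay, in time $\tO(m/\eps^{3K})$. The algorithm runs Dijkstra's algorithm once for each point of a small grid of targets, with weights determined by how far the cost exceeds the target.
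\end{abstract}

\section{Introduction}

A route is seldom judged by a single number. A carrier wants the cheapest way to deliver a parcel by the promised hour, and a network operator wants the cheapest connection that honors a latency guarantee. Any weighted sum of such quantities can be minimized in near-linear time by Dijkstra's algorithm. We show that a hard deadline can be handled nearly as quickly.

Let $G$ be a directed graph with $n$ vertices and $m$ edges, in which edge $e$ has a cost $c(e)\ge0$ and a delay $d(e)\ge0$. Given vertices $s,t$ and a deadline $D$, the \emph{restricted shortest path} problem (RSP) is
\begin{equation}\label{eq:rsp}
\OPT=\min\{c(P) ~:~ P \text{ is an $s$--$t$ path with } d(P)\le D\}.
\end{equation}
RSP is NP-hard, and it is a textbook example of a problem with a fully polynomial approximation scheme. The classical schemes round costs into buckets and keep the fastest path in each bucket. Each of up to $n$ edges may lose one bucket to rounding, so they use $n/\eps$ buckets and time $mn/\eps$.

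\citet{Bernstein12} reached almost-linear time on undirected graphs by relaxing the deadline to $(1+\eps)D$, and asked whether $mn$ can be beaten on directed graphs. \citet{ABK25} showed that it can, again with a relaxed deadline. Table~\ref{tab} lists the best bounds we know of. They leave two questions. Is near-linear time possible on directed graphs? And can $mn$ be beaten, even on undirected graphs, if the deadline must actually be met? We answer both.

\medskip\noindent
\textbf{Corollary \ref{cor:rsp} (Informal version)} \textit{On any directed graph with integer delays, a path of delay at most $D$ and cost at most $(1+\eps)\OPT$ can be found deterministically in time $\tO(m/\eps^3)$.}

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
 & Graphs & Delay & Type & Time\\
\midrule
\citet{LR01} & directed & $D$ & deterministic & $\tO(mn)$\\
\citet{Bernstein12} & undirected & $(1+\eps)D$ & randomized & $mn^{o(1)}$\\
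\citet{ABK25} & directed & $(1+\eps)D$ & randomized & $\tO(n^2)$ or $\tO(mn^{(3-\alpha)/5})$\\
This paper & directed & $D$ & deterministic & $\tO(m)$\\
\bottomrule
\end{tabular}
\caption{Time to find a path of cost at most $(1+\eps)\OPT$, for constant $\eps$ and polynomially bounded integer inputs. The bound involving $\alpha$ is for $m=n^{1+\alpha}$ with $\alpha\in[0,1/2]$.\label{tab}}
\end{table}

Our starting point is a reduction from fair machine learning. To optimize a nonlinear function of a few group losses, \citet{AIK18} lay a grid of target vectors over the loss space. For each target they repeatedly call a linear optimizer, weighting each group by the amount by which its loss so far exceeds the target. The number of calls does not depend on the size of the underlying problem, which is just what is needed to remove the factor $n$.

Their output, however, is a probability distribution over the optimizer's answers. Suppose that three parallel edges have (cost, delay) equal to $(0,3)$, $(2,2)$ and $(3,0)$, and that $D=2$. The middle edge is optimal, but it minimizes no nonzero weighted sum. A fair coin between the other two meets the deadline only on average.

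We therefore let successive calls build successive \emph{pieces of one path}, so that their errors cancel along the path. The target now stands for the cost of a prefix of the unknown optimal path. To meet the deadline exactly, we make the weight on cost exponential in the excess over the target. Think of the delay saved so far, relative to the optimal path, as wealth, and of the weight as an exchange rate between cost and delay. We keep the rate at a small fixed fraction of the wealth. Each bucket of cost by which we overrun the target then increases the wealth by that fraction, and each bucket by which we fall short decreases it by at most that fraction. The wealth stays positive, so the deadline is met. It cannot exceed the total delay, so the overrun is small.

\smallskip\noindent
\textbf{Several costs and all destinations.} The same algorithm handles one delay and any constant number $K$ of costs. In time $\tO(m/\eps^{3K})$ it approximates the entire Pareto set at every destination, with no error in the delay (Corollary~\ref{cor:pareto}). The earlier schemes take time of order $mn^K$ even for one destination and one set of budgets.

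\smallskip\noindent
\textbf{Approximate optimizers.} If every budget may be exceeded by a factor $1+\eps$, then any approximate shortest path routine can be used as a black box, and the number of calls depends only on $K$ and $\eps$ (Theorem~\ref{thm:box}).

\smallskip\noindent
\textbf{Organization.} Sections~\ref{sec:related} and~\ref{sec:notation} cover earlier work and notation. Section~\ref{sec:main} gives the algorithm and its guarantee, Section~\ref{sec:apps} derives the applications, and Section~\ref{sec:box} treats approximate optimizers. The appendix contains the remaining proofs.

\section{Related Work}\label{sec:related}

\textbf{Approximation schemes for RSP.}
The first schemes are due to \citet{Warburton87} and \citet{Hassin92}. \citet{LR01} obtain time $O(mn(1/\eps+\log\log n))$, and \citet{XZTT08} replace $\log\log n$ by $\log\log\log n$. \citet{GRKL01} treat all destinations in time $\tO(mn/\eps)$, with optimal cost and a relaxed deadline. The single-destination bounds just quoted are strongly polynomial. Ours has a factor $\log^2 D$ and a higher power of $1/\eps$, so it is an improvement when $\eps^{-2}\log^2 D$ is well below $n$. We reuse the method of Hassin and of Lorenz and Raz for finding the scale of $\OPT$.

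\medskip\noindent
\textbf{Multi-objective paths.}
Approximate Pareto sets were studied in general by \citet{PY00}, and those that are exact in one objective by \citet{HBRTV21}. For paths with one delay and $K$ costs bounded by $C$, \citet{TZ09} compute such sets in time $O(mn(n\log(nC)/\eps)^K)$. For one destination and given budgets, \citet{XZTT08} take time $\tO(m(n/\eps)^K)$. In our bound, the power of $n$ is replaced by a power of $\log n$.

\medskip\noindent
\textbf{Reductions to linear optimization.}
Lagrangian relaxation for RSP goes back to \citet{HZ80}. It applies one weighted sum to the whole path and suffers from the gap in the three-edge example. The grid of targets and the steering by excess loss are taken from \citet{AIK18}. Their inner loop is a Frank--Wolfe iteration, closely related to the approachability strategy of \citet{Blackwell56}. The squared-norm argument in the proof of Theorem~\ref{thm:box} is Blackwell's.

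\medskip\noindent
\textbf{Exponential weights.}
Our weights follow the multiplicative weights method \citep{AHK12}. In online learning it is known that one benchmark can be given almost no regret at a modest price against the others \citep{EKMW08,KP11}. We use the same asymmetry to protect the deadline.

\medskip\noindent
\textbf{Lower bounds.}
\citet{KP23} show that, under the APSP hypothesis, a shortest $s$--$t$ path with at most $H$ edges cannot be found in time $O(H^{1-\delta}m)$ for any $\delta>0$, even with nonnegative weights. A scheme for RSP solves that problem if one takes unit costs and $\eps=1/(2H)$ and searches over $D$. So under that hypothesis the exponent $3$ in $\tO(m/\eps^3)$ cannot be brought below $1$.

\section{Mathematical Notation}\label{sec:notation}

Let $\R_+$ and $\Z_+$ be the nonnegative reals and integers. Inequalities, minima, floors and fractional parts $\{x\}=x-\lfloor x\rfloor$ of vectors are taken coordinatewise, and $(x)_+=\max(x,0)$. A scalar that is added to or compared with a vector stands for the constant vector. The Euclidean norm is $\|\cdot\|$.

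The graph $G=(V,E)$ is directed, may have parallel edges, and has a source $s$. To simplify time bounds we assume $m,n\ge4$. An undirected edge is treated as two opposite edges. Each edge has a delay $d(e)\in\R_+$ and a cost vector $c(e)\in\R_+^K$, where $K$ is a constant. For a walk $Q$, the quantities $d(Q)$ and $c(Q)$ are sums over its edges, and $Qe$ is $Q$ followed by the edge $e$. Erasing the cycles of a walk gives a path with no greater delay or cost, so it is enough to find walks.

Running times count arithmetic operations, floors and comparisons. If the input numbers are integers bounded by $U$, all numbers used have $O(\log(nU/\eps))$ bits.

\section{Budgeted Paths}\label{sec:main}

Fix an accuracy $0<\eps\le1$, a budget vector $B$ with positive entries, and a bound $D\ge1$ on the delays of interest. Let
\begin{equation}\label{eq:params}
h=\lceil 4/\eps\rceil+1,\qquad L=2\bigl\lceil\log_2\bigl(16Kh^3(D+1)\bigr)\bigr\rceil,\qquad N=h^2L,\qquad M=16KhN.
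\end{equation}
Note that $h\ge5$. We multiply the $i$th cost of every edge by $N/B_i$, so that every budget equals $N$. The \emph{bucket} of a walk $Q$ is then $\lfloor c(Q)\rfloor\in\Z_+^K$. A grid point pairs a bucket $a$ with a target $r$.

\begin{definition}[Grid]
The \emph{level} of a pair $\sigma=(a,r)\in\Z_+^K\times\Z_+^K$ is $u(\sigma)=(h-1)a-(h+1)r$. The \emph{grid} is
$$\Gamma=\{(a,r)\in\Z_+^K\times\Z_+^K ~:~ r\le N \text{ and } 0\le u(a,r)\le N\}.$$
\end{definition}

The level measures the excess of the bucket over a slightly inflated target. It is nonnegative exactly when $r\le\rho(a)$, where
$$\rho(a)=\left\lfloor\frac{h-1}{h+1}\,a\right\rfloor .$$

Each grid point has its own linear objective. Let $\beta=h^2/(h^2-1)$, and let $g_0,\ldots,g_N$ be nonnegative integers with $|g_j-\beta^j|\le1$.

\begin{definition}[Weights and keys]
For $\sigma\in\Gamma$, the weight vector $w(\sigma)$ has entries $w_i(\sigma)=g_{u_i(\sigma)}$. The \emph{key} of a walk $Q$ at $\sigma$ is
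$$\key_\sigma(Q)=M\,d(Q)+w(\sigma)\cdot c(Q).$$
\end{definition}

Algorithm~\ref{alg} has one \emph{slot} $(\sigma,v)$ for each grid point $\sigma$ and vertex $v$. A slot holds at most one $s$--$v$ walk. To \emph{offer} a walk to the slot means to store it there if the slot is empty or holds a walk with strictly larger $\key_\sigma$. At each grid point, the algorithm runs Dijkstra's algorithm on the walks of that bucket. Extended walks are also handed on to later grid points, whose targets have advanced by about as much as the bucket has.

\begin{algorithm}[t]
\caption{\textsc{GridPaths}: Budgeted paths by repeated linear optimization}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} graph $G$, source $s$, budgets $B$, delay bound $D$, accuracy $\eps$
\Statex \textbf{Output:} a list $\calL(v)$ of $s$--$v$ walks for every vertex $v$
\State Set $h,L,N,M$ by (\ref{eq:params}), rescale the costs, and compute $g_0,\ldots,g_N$.
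\State Start with all slots empty. Offer the empty walk to slot $((0,0),s)$.
\For{$\sigma=(a,r)\in\Gamma$, in lexicographic order of $(r,a)$}
  \While{some nonempty slot $(\sigma,v)$ is unscanned}
    \State Choose such a slot whose walk $Q$ has least $\key_\sigma(Q)$, and mark it scanned.
    \For{each edge $e=(v,v')$}
      \State $a'=\lfloor c(Qe)\rfloor$
      \For{each $\Delta\in\Z_+^K$ with $\Delta-(a'-a)\in\{-1,0,1\}^K$}
        \State $\sigma'=\bigl(a',\ \min(r+\Delta,\rho(a'))\bigr)$
        \State If $\sigma'\in\Gamma$, offer $Qe$ to slot $(\sigma',v')$.
      \EndFor
    \EndFor
  \EndWhile
\EndFor
\State \Return for each $v$, the list $\calL(v)$ of walks in the slots $(\sigma,v)$, $\sigma\in\Gamma$.
\end{algorithmic}
\end{algorithm}

Three features of the algorithm deserve comment.
\begin{itemize}
\item Costs are never rounded. A walk is stored as its true delay and cost, its last edge, and a pointer to the slot it came from. Buckets only decide which walks compete with each other.
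\item The size of the grid does not depend on $n$ or $m$. This is possible because the analysis loses something only when a bucket boundary is crossed, however many edges lie between two crossings.
\item Integrality of the delays is used only to pass from $d(Q)<d(P)+1$ to $d(Q)\le d(P)$. We therefore state the guarantee for real delays.
\end{itemize}

\begin{theorem}\label{thm:main}
\textsc{GridPaths} runs in time $O(|\Gamma|(m+n\log n))$, where $|\Gamma|=O\bigl((\eps^{-3}\log^2(2D/\eps))^K\bigr)$. For every vertex $v$ and every $s$--$v$ path $P$ with $d(P)\le D$ and $c(P)\le B$, some walk $Q\in\calL(v)$ satisfies, in the original units,
$$d(Q)<d(P)+1\qquad\text{and}\qquad c(Q)\le c(P)+\eps B.$$
In particular, $d(Q)\le d(P)$ if the delays are integers.
\end{theorem}

Thus, for constant $K$ and $\eps$, the budgets cost only a polylogarithmic factor over an ordinary shortest path computation. The proof is in Appendix~\ref{ap:main}.

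\section{Routing Applications}\label{sec:apps}

Theorem~\ref{thm:main} has additive error $\eps B$. We obtain relative error by choosing $B$ at the right scale.

\subsection{Restricted Shortest Paths}

\begin{corollary}\label{cor:rsp}
Let $K=1$, $D\ge1$ and $0<\eps\le1$, and suppose that (\ref{eq:rsp}) is feasible. An $s$--$t$ path with cost at most $(1+\eps)\OPT$ and delay less than $D+1$ can be found deterministically in time
$$O\bigl((m+n\log n)\,(\eps^{-3}+\log\log n)\,\log^2(mD/\eps)\bigr).$$
If $D$ and the delays are integers, the path has delay at most $D$.
\end{corollary}

The proof, a binary search for $B$, is in Appendix~\ref{ap:rsp}. Feasibility, and the case $D=0$, are each settled by one run of Dijkstra's algorithm.

For real delays, one may change units so that $D=1/\eps$. The corollary then gives a path whose delay is within a factor $1+\eps$ of the deadline, in time that does not depend on the size of the input numbers at all.

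\subsection{Pareto Sets for All Destinations}

\begin{corollary}\label{cor:pareto}
Let the delays be integers in $[0,W]$ and the costs be integers in $[0,C]$, with $W,C\ge1$, and let $0<\eps\le1$. In deterministic time
$$O\Bigl((m+n\log n)\bigl(\eps^{-3}\log^2(nW/\eps)\log(nC)\bigr)^K\Bigr)$$
one can compute a list of $s$--$v$ walks for every vertex $v$, such that for every $s$--$v$ path $P$ the list contains a walk $Q$ with $d(Q)\le d(P)$ and $c(Q)\le(1+\eps)c(P)$.
\end{corollary}

\begin{proof}
Let $X=\{\frac12,1,2,4,\ldots,2^{\lceil\log_2 nC\rceil}\}$. Run \textsc{GridPaths} with $D=nW$ and accuracy $\eps/2$ for every $B\in X^K$, and merge the lists. Given $P$, take the least $B\in X^K$ with $c(P)\le B$, and let $Q$ be the walk provided by Theorem~\ref{thm:main}. Then $d(Q)\le d(P)$. If $c_i(P)\ge1$, then $B_i\le2c_i(P)$ and so $c_i(Q)\le(1+\eps)c_i(P)$. If $c_i(P)=0$, then $B_i=\frac12$, so the integer $c_i(Q)$ is at most $\frac14$ and hence zero.
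\end{proof}

For $K=1$ this solves RSP for all destinations and all deadlines at once, in time $\tO(m/\eps^3)$. It therefore covers the single-source problem of \citet{ABK25}. Exchanging the roles of cost and delay gives the guarantee of \citet{GRKL01} in the same time.

\subsection{Specific Objectives}

When every delay is $1$, the delay of a path is its number of edges. Corollary~\ref{cor:pareto} then gives, for every vertex $v$ and every $H$, a path with \emph{at most $H$ edges} whose cost is within $1+\eps$ of the cheapest such path. The total time is $\tO(m/\eps^3)$, where the Bellman--Ford algorithm takes time $O(Hm)$ for the exact answer.

The lists also serve nonlinear objectives. Let $f(d,c)\in[0,\infty]$ be nondecreasing, and suppose that $f(d,\lambda c)\le\lambda^p f(d,c)$ for all $\lambda\ge1$. Then the best walk on the list of $v$ minimizes $f(d(P),c(P))$ over $s$--$v$ paths to within a factor $(1+\eps)^p$. No continuity in $d$ is needed. For instance, $f$ may be the largest of the burdens that a route places on $K$ groups of residents, plus any nondecreasing penalty for lateness. The result is a single route, with no randomization.

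\section{Approximate Linear Optimizers}\label{sec:box}

\textsc{GridPaths} modifies Dijkstra's algorithm by passing a walk to another grid point as soon as it leaves its bucket. When no objective has to be exact, the optimizer can be left untouched and may itself be approximate. In this section the delay, if there is one, is counted among the $K$ costs.

\begin{definition}[Path optimizer]
A \emph{path optimizer} $A_\tau$ takes weights $w\in\R_+^K$ and a set $S\subseteq V$. For each vertex $v$ reachable from $S$, it returns a path $Q$ from $S$ to $v$, together with $c(Q)$, such that $w\cdot c(Q)$ is at most $1+\tau$ times the minimum over all paths from $S$ to $v$. The paths may be given implicitly, for example as a forest.
\end{definition}

\begin{theorem}\label{thm:box}
Let $0<\eps\le1$, let $B$ have positive entries, and let $\tau=1/\lceil40K/\eps\rceil$. There is a deterministic algorithm that, for every vertex $v$ having an $s$--$v$ path of cost at most $B$, finds an $s$--$v$ walk of cost at most $(1+\eps)B$. It makes $(2/\eps)^{O(K)}$ calls to $A_\tau$, in $O(\eps^{-4})$ rounds of independent calls, and $(2/\eps)^{O(K)}(m+n)$ further operations. Each walk is given as a concatenation of $O(\eps^{-4})$ edges and paths returned by $A_\tau$.
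\end{theorem}

A forward pass marks a vertex if it can be reached from the previously marked set within a small target in \emph{every} weighted sum. Different weights may use different paths and even different starting points. A backward pass then picks the weights one piece at a time, according to the excess accumulated so far. The proof is in Appendix~\ref{ap:box}.

\section{Conclusions}

Restricted shortest paths can be approximated in near-linear time, deterministically, on directed graphs, and without relaxing the deadline. The same holds for any constant number of costs. We have not determined the best power of $1/\eps$, which for RSP lies between $1$ (conditionally) and $3$. We also do not know whether an exact deadline can be met in near-linear time with no dependence on $\log D$.

\begin{thebibliography}{99}

\bibitem[Alabi et~al.(2018)]{AIK18}
D.~Alabi, N.~Immorlica, and A.~T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. In \emph{COLT}, 2018. arXiv:1804.04503.

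\bibitem[Arora et~al.(2012)]{AHK12}
S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.

\bibitem[Ashvinkumar et~al.(2025)]{ABK25}
V.~Ashvinkumar, A.~Bernstein, and A.~Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. In \emph{SODA}, 2025.

\bibitem[Bernstein(2012)]{Bernstein12}
A.~Bernstein. Near linear time $(1+\eps)$-approximation for restricted shortest paths in undirected graphs. In \emph{SODA}, 2012.

\bibitem[Blackwell(1956)]{Blackwell56}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Even-Dar et~al.(2008)]{EKMW08}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem[Fredman and Tarjan(1987)]{FT87}
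M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{Journal of the ACM}, 34, 1987.

\bibitem[Goel et~al.(2001)]{GRKL01}
A.~Goel, K.~G. Ramakrishnan, D.~Kataria, and D.~Logothetis. Efficient computation of delay-sensitive routes from one source to all destinations. In \emph{INFOCOM}, 2001.

\bibitem[Handler and Zang(1980)]{HZ80}
G.~Y. Handler and I.~Zang. A dual algorithm for the constrained shortest path problem. \emph{Networks}, 10, 1980.

\bibitem[Hassin(1992)]{Hassin92}
R.~Hassin. Approximation schemes for the restricted shortest path problem. \emph{Mathematics of Operations Research}, 17, 1992.

\bibitem[Herzel et~al.(2021)]{HBRTV21}
A.~Herzel, C.~Bazgan, S.~Ruzika, C.~Thielen, and D.~Vanderpooten. One-exact approximate Pareto sets. \emph{Journal of Global Optimization}, 80, 2021.

\bibitem[Kapralov and Panigrahy(2011)]{KP11}
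M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. In \emph{NIPS}, 2011.

\bibitem[Kociumaka and Polak(2023)]{KP23}
T.~Kociumaka and A.~Polak. Bellman--Ford is optimal for shortest hop-bounded paths. In \emph{ESA}, 2023.

\bibitem[Lorenz and Raz(2001)]{LR01}
D.~H. Lorenz and D.~Raz. A simple efficient approximation scheme for the restricted shortest path problem. \emph{Operations Research Letters}, 28, 2001.

\bibitem[Papadimitriou and Yannakakis(2000)]{PY00}
C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.

\bibitem[Tsaggouris and Zaroliagis(2009)]{TZ09}
G.~Tsaggouris and C.~Zaroliagis. Multiobjective optimization: improved FPTAS for shortest paths and non-linear objectives with applications. \emph{Theory of Computing Systems}, 45, 2009.

\bibitem[Warburton(1987)]{Warburton87}
A.~Warburton. Approximation of Pareto optima in multiple-objective, shortest-path problems. \emph{Operations Research}, 35, 1987.

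\bibitem[Xue et~al.(2008)]{XZTT08}
G.~Xue, W.~Zhang, J.~Tang, and K.~Thulasiraman. Polynomial time approximation algorithms for multi-constrained QoS routing. \emph{IEEE/ACM Transactions on Networking}, 16, 2008.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}

Costs are in the rescaled units throughout this proof. The coordinates are treated one at a time, so little is lost by taking $K=1$ on a first reading. We begin with the properties of the parameters.

\begin{lemma}\label{lem:params}
The following hold.
\begin{enumerate}
\item[(a)] $\beta^{h-1}\le1+1/h$, \ $\beta^{-(h+1)}\le1-1/h$, \ and $\beta^h\le2$.
\item[(b)] $M(D+1)\le\beta^N\le8^L$.
\item[(c)] Every $(a,r)\in\Gamma$ satisfies $a\le r+3N/(h-1)\le2N$.
\item[(d)] Suitable $g_0,\ldots,g_N$ can be computed with $O(N)$ operations on $O(L)$-bit integers.
\end{enumerate}
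\end{lemma}

\begin{proof}
(a) Bernoulli's inequality gives
$$\beta^{-(h-1)}=\Bigl(1-\frac1{h^2}\Bigr)^{h-1}\ge1-\frac{h-1}{h^2}\ge\frac h{h+1},
\qquad
\beta^{h+1}=\Bigl(1+\frac1{h^2-1}\Bigr)^{h+1}\ge\frac h{h-1}.$$
Also $\beta^h\le\beta^{2(h-1)}\le(1+1/h)^2\le2$, because $h\ge5$.

(b) We have $16Kh^3(D+1)\le2^{L/2}$ by the choice of $L$, and $L\le2^{L/2}$ because $L\ge4$. Multiplying these gives $M(D+1)\le2^L$. Bernoulli's inequality gives $\beta^{h^2}\ge2$, so $2^L\le\beta^N$. Finally, $\beta^N\le e^{N/(h^2-1)}\le e^{2L}\le8^L$.

(c) We have $(h-1)a\le(h+1)r+N\le(h-1)r+3N$. The second inequality uses $r\le N$ and $h\ge5$.

(d) Let $x_0=2h^28^L$ and $x_{j+1}=\lfloor\beta x_j\rfloor$. By induction, for $j\le N$,
$$0\le x_0\beta^j-x_j\le\sum_{i<j}\beta^i\le\frac{\beta^j}{\beta-1}\le h^28^L=\frac{x_0}2.$$
Take $g_j$ to be an integer nearest to $x_j/x_0$.
\end{proof}

The next lemma is the usual property of Dijkstra's algorithm. The \emph{final walk} of a slot is the walk that it holds when the algorithm ends.

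\begin{lemma}\label{lem:slots}
Every slot $(\sigma,v)$ that receives an offer is scanned exactly once, and it holds its final walk at that time. This walk has the least $\key_\sigma$ among all walks ever offered to the slot.
\end{lemma}

\begin{proof}
Suppose that an offer is made to grid point $(a',r')$ while $(a,r)$ is being processed. Costs are nonnegative, so $a'\ge a$. Since $r\le\rho(a)\le\rho(a')$ and $\Delta\ge0$, also $r'\ge r$. So every offer goes to the current grid point or to a later one, and every slot that receives an offer is eventually scanned.

While $\sigma$ is being processed, each walk offered to $\sigma$ has the form $Qe$, where $Q$ is the walk being scanned. The weights are nonnegative, so $\key_\sigma(Qe)\ge\key_\sigma(Q)$. Hence the slots of $\sigma$ are scanned in nondecreasing order of key, and no offer displaces the walk in a scanned slot. The last claim follows from the definition of an offer.
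\end{proof}

Now fix a path $P=e_1\cdots e_p$ from $s$ with $d(P)\le D$ and $c(P)\le N$. Let $P_j$ consist of its first $j$ edges, let $v_j$ be the last vertex of $P_j$, and let $b_j=\lfloor c(P_j)\rfloor$. For $\sigma=(a,r)\in\Gamma$ and a walk $Q$ in bucket $a$, define
\begin{equation}\label{eq:psi}
\Psi_j(\sigma,Q)=M\bigl(d(Q)-d(P_j)\bigr)+\sum_{i=1}^K w_i(\sigma)\,(h+\xi_i),
\qquad\text{where } \xi=\{c(Q)\}-\{c(P_j)\}.
\end{equation}
Since $\xi\in(-1,1)^K$, each term of the sum is nonnegative. The sum plays the role of the wealth in the introduction.

\begin{lemma}\label{lem:invariant}
For each $j=0,\ldots,p$ there is a grid point $\sigma=(a,r)\in\Gamma$ with $r\le b_j$ such that slot $(\sigma,v_j)$ receives an offer and its final walk $Q$ satisfies
\begin{equation}\label{eq:inv}
\Psi_j(\sigma,Q)\le4h\bigl(K+\|a\|_1+\|b_j\|_1\bigr)<M.
\end{equation}
\end{lemma}

\begin{proof}
The second inequality in (\ref{eq:inv}) holds at every grid point: by Lemma~\ref{lem:params}(c) and $b_j\le N$, the middle expression is at most $4hK(1+3N)<16hKN=M$.

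Every walk $Q$ offered to a slot of $\sigma=(a,r)$ lies in bucket $a$, so $\{c(Q)\}=c(Q)-a$. For such walks, $\Psi_j(\sigma,Q)$ equals $\key_\sigma(Q)$ plus a quantity that depends only on $\sigma$ and $j$. By Lemma~\ref{lem:slots}, it therefore suffices to prove the first inequality in (\ref{eq:inv}) for \emph{some} walk offered to $(\sigma,v_j)$.

We use induction on $j$. For $j=0$, take $\sigma=(0,0)$ and the empty walk, for which $\Psi_0=Khg_0\le2Kh$.

Suppose that $\sigma=(a,r)$ and its final walk $Q$ satisfy the claim for some $j<p$. Let $u=u(\sigma)$ and let $\xi$ be as in (\ref{eq:psi}). Define
$$Q'=Qe_{j+1},\qquad a'=\lfloor c(Q')\rfloor,\qquad \alpha=a'-a,\qquad \Delta=b_{j+1}-b_j,$$
$$r'=\min(r+\Delta,\rho(a')),\qquad \sigma'=(a',r'),\qquad u'=u(\sigma'),\qquad \xi'=\{c(Q')\}-\{c(P_{j+1})\}.$$
Both $\alpha$ and $\Delta$ lie in $\Z_+^K$. The same edge has been appended to $Q$ and to $P_j$, so
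\begin{equation}\label{eq:xi}
d(Q')-d(P_{j+1})=d(Q)-d(P_j)\qquad\text{and}\qquad \xi'=\xi-\alpha+\Delta.
\end{equation}
As $\xi,\xi'\in(-1,1)^K$, the integer vector $\Delta-\alpha$ lies in $\{-1,0,1\}^K$. Hence the algorithm tries this $\Delta$ when it scans $(\sigma,v_j)$ and considers $e_{j+1}$. It offers $Q'$ to $(\sigma',v_{j+1})$ provided that $\sigma'\in\Gamma$.

Call coordinate $i$ \emph{capped} if $r_i+\Delta_i>\rho(a')_i$. In a capped coordinate, $u'_i$ is the remainder of $(h-1)a'_i$ modulo $h+1$, so $u'_i\le h$. In any other coordinate,
\begin{equation}\label{eq:level}
u'_i=u_i+(h-1)\alpha_i-(h+1)\Delta_i.
\end{equation}

\emph{The pair $\sigma'$ lies in the grid.} We have $0\le r'\le r+\Delta\le b_{j+1}\le N$, and $u'\ge0$ because $r'\le\rho(a')$. It remains to show that $u'\le N$. Since $\alpha_i\le\Delta_i+1$, we have $u'_i\le u_i+h$ in every coordinate, capped or not. By (\ref{eq:psi}), (\ref{eq:inv}) and $d(Q)\ge0$,
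$$(h-1)\,g_{u_i}\le g_{u_i}(h+\xi_i)\le\Psi_j(\sigma,Q)+M\,d(P_j)\le M(D+1).$$
So $\beta^{u_i}\le g_{u_i}+1\le M(D+1)/4+1\le M(D+1)/2$. By Lemma~\ref{lem:params}(a,b),
$$\beta^{u'_i}\le\beta^h\beta^{u_i}\le M(D+1)\le\beta^N.$$
Thus $u'\le N$ and $\sigma'\in\Gamma$.

\emph{The bound is maintained.} By (\ref{eq:xi}), the delay term of $\Psi$ does not change. The middle expression in (\ref{eq:inv}) grows by $4h\sum_i(\alpha_i+\Delta_i)$. So it suffices to show, for each $i$, that
\begin{equation}\label{eq:step}
g_{u'_i}(h+\xi'_i)\le g_{u_i}(h+\xi_i)+4h(\alpha_i+\Delta_i).
\end{equation}
We drop the index $i$. If $\alpha=\Delta=0$, then $r'=r$, $u'=u$ and $\xi'=\xi$, so (\ref{eq:step}) holds with equality. Assume now that $\alpha+\Delta\ge1$.

If the coordinate is capped, then $g_{u'}\le\beta^h+1\le3$. The left side of (\ref{eq:step}) is then at most $3(h+1)\le4h$, as required.

If it is not capped, we claim that
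\begin{equation}\label{eq:core}
\beta^{u'}(h+\xi')\le\beta^u(h+\xi).
\end{equation}
There are three cases, in which we use (\ref{eq:xi}), (\ref{eq:level}) and Lemma~\ref{lem:params}(a).
\begin{itemize}
\item If $\alpha=\Delta$, then $u'\le u$ and $\xi'=\xi$.
\item If $\alpha=\Delta+1$, then $u'\le u+h-1$ and $\xi'=\xi-1$, so
$$\beta^{u'-u}(h+\xi')\le\Bigl(1+\frac1h\Bigr)(h+\xi-1)=h+\xi-\frac{1-\xi}h\le h+\xi.$$
\item If $\Delta=\alpha+1$, then $u'\le u-(h+1)$ and $\xi'=\xi+1$, so
$$\beta^{u'-u}(h+\xi')\le\Bigl(1-\frac1h\Bigr)(h+\xi+1)=h+\xi-\frac{1+\xi}h\le h+\xi.$$
\end{itemize}
This proves (\ref{eq:core}). Replacing $\beta^{u'}$ by $g_{u'}$ and $\beta^u$ by $g_u$ changes each side by at most $h+1$. Since $2(h+1)\le4h$, we obtain (\ref{eq:step}), and the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma~\ref{lem:invariant} with $j=p$ to obtain $\sigma=(a,r)$ and $Q\in\calL(v_p)$. The sum in (\ref{eq:psi}) is nonnegative, so $M(d(Q)-d(P))<M$, that is, $d(Q)<d(P)+1$. By Lemma~\ref{lem:params}(c) and $r\le b_p\le c(P)$,
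$$c(Q)\le a+1\le c(P)+\frac{3N}{h-1}+1\le c(P)+\frac{4N}{h-1}\le c(P)+\eps N.$$
In the original units this reads $c(Q)\le c(P)+\eps B$.

We turn to the running time. In each coordinate, the pair $(a_i,r_i)$ is determined by $r_i$ and $\lfloor u_i/(h-1)\rfloor$. Hence
$$|\Gamma|\le\Bigl((N+1)\Bigl(\frac N{h-1}+1\Bigr)\Bigr)^K=O\bigl((h^3L^2)^K\bigr),$$
where $h=O(1/\eps)$ and $L=O(\log(2D/\eps))$. The same indices address the slots in an array and list the grid in the required order. While processing a grid point, we keep its nonempty unscanned slots in a Fibonacci heap \citep{FT87}. There are at most $n$ extractions and at most $3^Km$ offers. An offer takes constant amortized time, whether it goes to the heap or to a later grid point. So each grid point takes time $O(m+n\log n)$. Lemma~\ref{lem:params}(d) accounts for the weights.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rsp}}\label{ap:rsp}

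\begin{proof}
Assume $s\ne t$. Let $\theta$ be the least edge cost such that the edges of cost at most $\theta$ contain an $s$--$t$ path of delay at most $D$. It is found by sorting the costs and running Dijkstra's algorithm $O(\log m)$ times. Then $\theta\le\OPT\le n\theta$. If $\theta=0$, we return the path just found.

Otherwise let $B_j=2^j\theta$. Call an $s$--$t$ walk \emph{timely} if its delay is less than $D+1$. Test $j$ runs \textsc{GridPaths} with budget $B_j$ and accuracy $1$, and it \emph{passes} if $\calL(t)$ contains a timely walk of cost at most $2B_j$. By Theorem~\ref{thm:main}, test $j$ passes whenever $\OPT\le B_j$. In particular it passes for $j=\lceil\log_2n\rceil$.

Regard the index $-1$ as failing. A binary search that maintains a failing lower index and a passing upper index finds, with $O(\log\log n)$ tests, an index $j\ge0$ such that $j$ passes and $j-1$ fails. This does not require the outcomes to be monotone. The failure at $j-1$, or the bound $\OPT\ge\theta$ if $j=0$, gives $B_j\le2\,\OPT$.

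Run \textsc{GridPaths} once more, with budget $2B_j$ and accuracy $\eps/4$. Return the cheapest timely walk found in this run or in test $j$. If $\OPT>2B_j$, then test $j$ has found a timely walk of cost below $\OPT$. Otherwise Theorem~\ref{thm:main} applies to an optimal path, and the last run finds a timely walk of cost at most $\OPT+\eps B_j/2\le(1+\eps)\OPT$.

Each pointer leads to a slot that was scanned earlier, so the returned walk has at most as many edges as there are slots. It can therefore be traced and its cycles erased within the time of the run that found it. Adding up the times of all runs gives the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:box}}\label{ap:box}

\begin{proof}
Rescale so that every budget is $1$. Let $\eta=\tau^4$, $T=3K/\eta$ and $q=\tau\eta$. Define the sets of targets and of weights by
$$\mathcal R=\{R\in q\,\Z_+^K ~:~ R\le1+3K\tau\},\qquad \mathcal W=\{\tau,2\tau,3\tau,\ldots,2\}^K.$$

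\emph{Forward pass.} We define sets $S_j(R)\subseteq V$ for $0\le j\le T$ and $R\in\mathcal R$. Let $S_0(0)=\{s\}$, and let $S_0(R)=\emptyset$ for $R\ne0$. For $j\ge1$, put $v$ in $S_j(R)$ if there is an $r\in\mathcal R$ with $r\le R$ such that, for $S=S_{j-1}(R-r)$, one of the following holds.
\begin{enumerate}
\item[(i)] Some edge $e$ from $S$ to $v$ has $c(e)\le r$.
\item[(ii)] $\|r\|_1\le2\eta$, and for every $w\in\mathcal W$ the call $A_\tau(w,S)$ returns a path $Q$ to $v$ with $w\cdot c(Q)\le(1+\tau)\,w\cdot r$.
\end{enumerate}
We record one such witness $r$ for each member, and the edge $e$ in case (i). This takes $T$ rounds of at most $|\mathcal R||\mathcal W|$ calls each, and $O(T|\mathcal R|^2(m+n|\mathcal W|))$ further operations.

Suppose that $P$ is an $s$--$v$ path with $c(P)\le1$, so that $\|c(P)\|_1\le K$. Cut $P$ into pieces by alternately removing the longest prefix with $\|c\|_1\le\eta$, which may be empty, and then a single edge. Each such pair of pieces has $\|c\|_1>\eta$, so there are at most $2K/\eta+1\le T$ pieces. Pad with empty pieces to get exactly $T$.

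Let $r_j$ be the cost of piece $j$, rounded up to a multiple of $q$ in each coordinate. Then $\sum_jr_j\le1+Tq=1+3K\tau$. If piece $j$ has $\|c\|_1\le\eta$, then $\|r_j\|_1\le\eta+Kq\le2\eta$. By induction, the last vertex of piece $j$ lies in $S_j(r_1+\cdots+r_j)$: a single edge satisfies (i), and any other piece satisfies (ii) by the guarantee of $A_\tau$. So $v\in S_T(R)$ for some $R\in\mathcal R$.

\emph{Backward pass.} Given any $v\in S_T(R)$, we build a walk to $v$ from its end, keeping an excess vector $z\in\R_+^K$ that starts at $0$. At a vertex of $S_j(R')$ with witness $r$, we choose a piece $Q$ that leads to it from $S_{j-1}(R'-r)$, as described below. We then move to the first vertex of $Q$ and update
$$z\leftarrow(z+y)_+,\qquad\text{where } y=c(Q)-r-10\tau\eta.$$
After $T$ steps we are at $s$, and the witnesses used sum to $R$.

In case (i), $Q$ is the recorded edge. Then $y\le0$, so $\|z\|$ does not increase.

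In case (ii), let $\hat z=z/\|z\|_1$, or any probability vector if $z=0$. Choose $w\in\mathcal W$ with $\hat z+\tau\le w\le\hat z+2\tau$, and let $Q$ be the path returned for $w$. Then
$$\hat z\cdot c(Q)+\tau\|c(Q)\|_1\le w\cdot c(Q)\le(1+\tau)\bigl(\hat z\cdot r+2\tau\|r\|_1\bigr)\le\hat z\cdot r+5\tau\|r\|_1\le\hat z\cdot r+10\tau\eta.$$
This gives $z\cdot y\le0$. It also gives $\tau\|c(Q)\|_1\le2\eta+10\tau\eta\le3\eta$, whence
$$\|y\|\le\|y\|_1\le3\eta/\tau+2\eta+10K\tau\eta\le4\eta/\tau.$$
Therefore $\|(z+y)_+\|^2\le\|z+y\|^2\le\|z\|^2+16\eta^2/\tau^2$.

At the end, $\|z\|^2\le16T\eta^2/\tau^2=48K\tau^2$, so $z\le7K\tau$. Also $z$ is at least the sum of all the vectors $y$. So the cost of the walk is at most
$$R+10\tau\eta T+7K\tau\le1+3K\tau+30K\tau+7K\tau\le1+\eps.$$
The backward pass takes $O(T)$ operations per vertex and makes no new calls.
\end{proof}

\end{document}
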